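# Non-Uniform Scaling of Generic Formations along All Axes: Asymptotically Two Directed Links per Follower in 2-D and 3-D, and at Most Four in Any Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**—Non-uniform scaling control stretches a formation by different factors along orthogonal axes. He and Jing achieved it in the plane with two neighbors per follower, but their sensing graphs are singular for certain axes. Affine formation control covers all axes, at the price of $d+1$ neighbors per follower in $\mathbb R^d$. This article asks how many directed links one fixed graph with $N$ followers needs in order to cover all axes for all generic nominal positions, when the matrix-valued weights may depend on the axes. The minimum is exactly $2N+1$ in the plane, lies between $2N+1$ and $2N+48$ in space, and exceeds $13N/6$ for $d\ge4$. Nevertheless, $4N+o(N)$ links suffice in every fixed dimension, and 4 is the smallest constant with this property. The constructions use $d+1$ leaders and admit static controllers that converge exponentially, uniformly over the axes. The lower bounds hold for arbitrary matrix weights and any number of leaders.

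## I. Introduction

In formation maneuver control, a few leaders reshape a team whose followers measure only the relative states of their neighbors. The available maneuvers depend on the local constraints that the followers enforce. Complex Laplacians provide planar similarity transformations [4]. Affine formation control provides all affine transformations, but in a generic configuration each follower must sense at least $d+1$ agents [5], [6].

He and Jing [1] introduced matrix-valued constraints that provide planar non-uniform scaling with two neighbors per follower. Their later work treats arbitrary dimensions and changing teams, using positive semidefinite Laplacians [2], [3]. In these designs the scaling axes must avoid a singular set; see [1, Assumption IV.1 and Remark IV.1] and [3, Assumption 1].

However, a formation in a winding corridor needs axes that turn with the corridor. It is suggested in [1, Remark III.1] that a changing direction be communicated to the agents. This does not remove the singularities, and in the plane a turning axis cannot go around them. Nor is there a cheap repair within the usual designs. If the graph is acyclic, or the follower block of the Laplacian is positive definite, then covering all axes again forces $d+1$ neighbors per follower (Remark IV.1).

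This article shows that the cost of $d+1$ can be avoided. We allow a follower to lose track of its own error along some axes. Another follower then observes that error and corrects it through its own motion. For generic formations with $N$ followers, the contributions are as follows.

1. In the plane, one feedback link added to a two-neighbor chain removes every singular direction. The resulting count of $2N+1$ links is optimal among graphs that serve all generic formations (Theorems IV.1 and IV.4).
2. In space, $2N+48$ links suffice, against $4N$ for affine control. Three is the last dimension in which $2N+o(N)$ links suffice (Theorems IV.2 and IV.5).
3. In every fixed dimension, $4N+o(N)$ links suffice. At least $(4-52d^{-1/3})N$ are necessary, so the constant 4 is sharp as $d\to\infty$ (Theorems IV.3 and IV.5).

The constraint matrices used here also occur in scene analysis, where they decide whether collinear points lift to a planar point–line configuration [7]–[9]. Our problem requires control of their rank at every projection of a configuration, including the degenerate projections.

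Sections II and III give the preliminaries and the problem. Section IV states the constructions and lower bounds. Section V treats moving axes, Section VI gives examples, and Sections VII and VIII discuss limitations and conclude. The longer proofs are in the Appendix.

## II. Preliminaries

### A. Notations

Throughout, $d\ge2$. The symbol $\otimes$ denotes the Kronecker product, $\mathbf 1$ the all-ones vector, $e_v$ a standard basis vector, and $\|\cdot\|$ the Euclidean or induced norm. As in rigidity theory, a configuration is *generic* if its coordinates are algebraically independent over $\mathbb Q$. Almost every configuration is generic.

As in [1] and [4], we use the Fisher–Fuller theorem.

**Lemma II.1** ([10]; [11, Theorem 3.2]). *If all leading principal minors of a real square matrix $A$ are nonzero, then there is a real diagonal $D$ such that all eigenvalues of $DA$ have positive real part.*

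### B. Graph Theory

A sensing graph $G=(V,E)$ has a leader set $V_l$ and a follower set $V_f$, with $|V_f|=N\ge1$. A *link* $(i,k)\in E$ means that follower $k$ senses agent $i$. Leaders have no neighbors, and mutual sensing counts as two links.

Let $\mathcal N_k$ be the neighbor set of $k$. Put $q_k=|\mathcal N_k|$ and $\bar{\mathcal N}_k=\mathcal N_k\cup\{k\}$, so that $|E|=\sum_k q_k$.

**Definition II.1** (Hub Graph). A *hub graph* has $d+1$ leaders and two kinds of followers, called *hubs* and *regular followers*. The agents are ordered with the leaders first, then the hubs, then the regular followers. Each hub has at least $d$ neighbors. Each regular follower has exactly two neighbors, and both precede it.

## III. Problem Formulation

### A. Target Formation

Let $\tilde p_k\in\mathbb R^d$ be the nominal positions. The columns of $R\in SO(d)$ are the *scaling axes*. Following [1], [3], the target space is

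$$\Pi(R)=\{p:\ p_k=R\operatorname{diag}(s)R^\top\tilde p_k+\tau\ \text{ for all } k,\quad s,\tau\in\mathbb R^d\}.$$

Consider a matrix $M=[M_{fl}\ \ M_{ff}]$ with $d\times d$ blocks $M_{ki}$, where $k\in V_f$ and $i\in V$. It is an *admissible Laplacian* for $R$ if $M\Pi(R)=0$ and $M_{ki}=0$ for $i\notin\bar{\mathcal N}_k$. The blocks are otherwise arbitrary. Since $\Pi(R)$ contains the translations, the law $\dot p_f=-Mp$ uses only relative positions:

$$\dot p_k=-\sum_{i\in\mathcal N_k}M_{ki}(p_i-p_k).\tag{1}$$

### B. Problem Statement

Maximum maneuverability in [1, Theorem IV.1] requires a non-singular $M_{ff}$. We require this for all axes.

**Definition III.1.** The formation $(G,\tilde p)$ is *omnidirectional* if every $R\in SO(d)$ has an admissible Laplacian with non-singular $M_{ff}$. It is *uniformly stabilizable* if there are $K,\lambda>0$ and admissible Laplacians $M(R)$ such that

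$$\|M(R)\|\le K,\qquad \|e^{-tM_{ff}(R)}\|\le Ke^{-\lambda t}\qquad(R\in SO(d),\ t\ge0).\tag{2}$$

The second property implies the first.

A generic omnidirectional formation has at least $d+1$ leaders. Indeed, with fewer leaders some hyperplane contains all of them and misses a follower. Scaling normal to this hyperplane moves only followers, which gives a kernel vector of $M_{ff}$.

**Problem III.1.** Find $\mu_d(N)$, the least number of links in a graph with $N$ followers that is omnidirectional for every generic $\tilde p$ in $\mathbb R^d$. The number of leaders is unrestricted.

## IV. Sensing Graphs for Omnidirectional Maneuverability

### A. Constraints along One Axis

Fix a unit vector $z$ and put $x_k=z^\top\tilde p_k$. A *row* of follower $k$ is a linear form in $y\in\mathbb R^V$ that is supported on $\bar{\mathcal N}_k$ and vanishes at $y=\mathbf 1$ and $y=x$. Choosing one row per follower gives a scalar Laplacian $L(z)$. If $R$ has columns $z_1,\dots,z_d$, then

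$$M(R)=\sum_{j=1}^d L(z_j)\otimes z_jz_j^\top\tag{3}$$

is admissible.

Suppose that $\mathcal N_k=\{i,j\}$, and call $k$ *flat* if $x_i=x_j=x_k$. Unless $k$ is flat, its rows are the multiples of

$$(x_i-x_j)y_k+(x_j-x_k)y_i+(x_k-x_i)y_j,\tag{4}$$

which is the constraint of [1] along one axis. Whether or not $k$ is flat, if a nonzero row has a zero coefficient at one of the three agents, then the other two have equal $x$. The row is then a multiple of the difference of their $y$-values.

A regular follower with a nonzero row is *blind* if its own coefficient in that row is zero.

Given an ordering of the agents, let $\mathbb F_k=\mathbb Q(x_i:i<k)$. Call $k$ *tied* if $x_k$ is algebraic over $\mathbb F_k$. In particular, $k$ is tied if $x_k$ equals an earlier coordinate.

**Lemma IV.1.** *If $\tilde p$ is generic, then for every unit $z$ at most $d-1$ agents are tied.*

*Proof.* Let $n=|V|$, and let $r$ be the number of untied agents. Then $r$ is the transcendence degree of $\mathbb Q(x)$. Suppose, say, that the first entry of $z$ is nonzero. Then $\tilde p$ is a rational function of $x$, of $z$, and of the last $d-1$ coordinates of each agent. Since $\|z\|=1$, the field $\mathbb Q(z)$ has transcendence degree at most $d-1$. Hence $nd\le r+(d-1)+n(d-1)$, that is, $n-r\le d-1$. ∎

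**Lemma IV.2.** *Let $k$ be a regular follower with neighbors $i,j$ that is neither tied nor blind. Suppose that $y$ satisfies row $k$, and that $y_i,y_j\in\mathbb F_k$ are not both zero. Then $y_k\ne0$.*

*Proof.* The follower is not flat, so its row is a multiple of (4), with $x_i\ne x_j$. If $y_k=0$, then $x_k(y_j-y_i)+x_jy_i-x_iy_j=0$. Since $x_k$ is transcendental over $\mathbb F_k$, we get $y_i=y_j$ and $(x_j-x_i)y_i=0$. Thus $y_i=y_j=0$, a contradiction. ∎

Fix $z$ and nonzero rows for the regular followers. Call $S\subseteq V_f$ *solvable* if some choice of hub rows makes the principal submatrix $L_{SS}$ non-singular.

**Lemma IV.3.** *Let $G$ be a hub graph and let $\tilde p$ be generic. Suppose that, for every $z$ and all nonzero regular rows, the followers can be listed so that every initial segment is solvable. Then $(G,\tilde p)$ is uniformly stabilizable.*

*Proof.* The tuples consisting of a unit vector $z$ and unit regular rows for $z$ form a compact set $X$. Fix a point of $X$. With the followers listed as assumed, each leading principal minor of $L_{ff}$ is a nonzero polynomial in the hub rows. Hence one choice of hub rows makes all of them nonzero. Lemma II.1 and Lyapunov's theorem give a diagonal $D$ and a matrix $P\succ0$ with

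$$PDL_{ff}+(DL_{ff})^\top P\succ I.$$

For a hub $h$, the nominal positions in $\bar{\mathcal N}_h$ affinely span $\mathbb R^d$, so $x$ is never constant on this set. The space of rows of $h$ therefore has constant dimension and varies continuously with $z$. At nearby points of $X$, project the chosen hub rows orthogonally onto the new spaces. The inequality persists with the same $D$ and $P$.

Finitely many such neighborhoods cover $X$, and every unit $z$ occurs in $X$. We thus obtain scalar Laplacians $DL$ with norm and decay bounds independent of $z$. Substituting them into (3) gives (2). ∎

Suppose that a hub $h$ senses two leaders with different $x$, as it always does if it senses all $d+1$ leaders. Then, for any follower $v\in\bar{\mathcal N}_h$, it has a row whose follower part is just $y_v$. When it uses that row, we say that $h$ *pins* $v$.

If every hub pins itself, then $L_{ff}$ is triangular. In that case **every set without blind followers is solvable**. We shall list the blind followers last and check only the remaining segments.

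### B. Sparse Sensing Graphs

**Planar graph.** For $N\ge2$, take leaders $-2,-1,0$ and followers $1,\dots,N$. Each follower $k$ senses $k-1$ and $k-3$. Follower 1, the only hub, also senses follower $N$. For $N=1$, the follower senses the three leaders.

**Theorem IV.1.** *The planar graph has $2N+1$ links and is uniformly stabilizable for every generic $\tilde p$ in $\mathbb R^2$.*

*Proof.* See Appendix A. ∎

In space, an axis can give three agents the same $x$. If three constraints (4) meet pairwise in these agents, they become linearly dependent. Such triangles occur in every long chain in which $k$ senses $k-a$ and $k-b$, because the two shifts commute. We therefore use two maps that do not commute.

**Spatial graph.** Take four leaders. For $N\ge12$, the followers are the first $N$ pairs $(m,a)$ in lexicographic order, where $m\ge0$ is the *layer* and $a\in\mathbb Z_3$. The six followers in layers 0 and 1 are the hubs. Every other follower $k=(m,a)$ senses

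$$\pi k=(m-1,\,-a)\qquad\text{and}\qquad\sigma k=(m-2,\,a+1).\tag{5}$$

The map $\sigma$ splits the followers into six chains, whose last members are called *terminals*. Each hub senses the four leaders and the six terminals. This gives $60+2(N-6)=2N+48$ links. For $N<12$, every follower senses the four leaders.

**Theorem IV.2.** *The spatial graph has at most $2N+48$ links and is uniformly stabilizable for every generic $\tilde p$ in $\mathbb R^3$.*

*Proof.* See Appendix B. ∎

**Theorem IV.3.** *Fix $d$. For every $N$ there is a graph with $d+1$ leaders, $N$ followers and at most $4N+O_d(N^{d/(d+1)})$ links that is uniformly stabilizable for every generic $\tilde p$ in $\mathbb R^d$.*

*Proof.* For bounded $N$, let every follower sense all the leaders. Now let $N$ be large.

There are simple graphs on $h$ vertices with $\Omega(h^{1+1/d})$ edges and no cycle of length at most $d$. This follows from the deletion argument of Erdős [12]: choose each edge with probability $h^{1/d-1}$ and delete an edge from each short cycle. The expected number of such cycles is $O_d(h)$. Hence there is such a graph $\Gamma$ with $h=O_d(N^{d/(d+1)})$ vertices and exactly $N-h$ edges.

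Place a hub at each vertex of $\Gamma$ and a regular follower on each edge. A regular follower senses the two ends of its edge. A hub senses all leaders and the followers on its edges. There are $4(N-h)+(d+1)h$ links.

The two ends of a blind edge have equal $x$. A cycle of blind edges would give at least $d$ tied hubs, contrary to Lemma IV.1. So the blind edges form a forest.

Let $S$ consist of all non-blind followers and any set $B$ of blind ones. Root each tree of $B$. Each non-root hub in these trees pins the follower on the edge to its parent, and every other hub pins itself.

Suppose that $L_{SS}y=0$. Then $y$ vanishes at the self-pinned hubs, and the rows of $B$ carry this zero to all other hubs. The rows of those other hubs give $y=0$ on $B$. Finally, the non-blind regular rows give $y=0$ on the rest of $S$. Thus $S$ is solvable, and Lemma IV.3 applies. ∎

In this last construction, all sensing between followers is bidirectional.

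### C. Lower Bounds

Let $(G,\tilde p)$ be generic and omnidirectional. Two observations apply to arbitrary matrix weights.

First, $q_k\ge2$ for every follower. To see this, choose axes that are orthogonal to no difference $\tilde p_i-\tilde p_j$. If $q_k\le1$, then $\Pi(R)$ realizes all positions of $\bar{\mathcal N}_k$, so block row $k$ of $M$ is zero.

Second, if $z$ is an axis, then $(ax+b\mathbf 1)\otimes z\in\Pi(R)$ for all $a,b\in\mathbb R$. This gives the following fact.

**(∗)** *If $y$ agrees on $\bar{\mathcal N}_k$ with an affine function of $x$, then block row $k$ of every admissible Laplacian annihilates $y\otimes z$.*

**Lemma IV.4.** *Let $(G,\tilde p)$ be generic and omnidirectional. Let $U,J\subseteq V_f$ satisfy $|\bar{\mathcal N}_k\cap U|\le1$ for all $k\in J$. Define*

$$c=\sum_{k\in J:\ \bar{\mathcal N}_k\cap U\ne\emptyset}(q_k-1),\qquad \eta=\bigl|\{k\in V_f\setminus J:\ \bar{\mathcal N}_k\cap U\neq\emptyset\}\bigr|.$$

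*Then $d\eta\ge|U|(d-c)$.*

*Proof.* We may assume $c<d$. For each $k$ in the sum, take the differences of the nominal positions in $\bar{\mathcal N}_k\setminus U$. Let $Y$ be the span of all these differences. Then $\dim Y\le c$, and $Y$ depends only on agents outside $U$. By genericity, $\tilde p_v-\tilde p_u\notin Y$ for all $v\in U$ and $u\notin U$.

Choose an orthonormal basis of $Y^\perp$ with no vector orthogonal to any such $\tilde p_v-\tilde p_u$. Extend it to a set of axes.

Let $z$ be in this basis, let $v\in U$, and let $k\in J$ satisfy $v\in\bar{\mathcal N}_k$. Then $x$ is constant on $\bar{\mathcal N}_k\setminus\{v\}$ and takes a different value at $v$. So $e_v$ is affine in $x$ on $\bar{\mathcal N}_k$. By (∗), all block rows in $J$ annihilate $e_v\otimes z$.

A non-singular $M_{ff}$ therefore maps a space of dimension at least $|U|(d-c)$ into the coordinates of $\eta$ block rows. ∎

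Taking $U=\{v\}$ and $J=V_f$ gives

$$\sum_{k:\ v\in\bar{\mathcal N}_k}(q_k-1)\ge d\qquad\text{for every }v\in V_f.\tag{6}$$

**Remark IV.1.** With $U=J=\{v\}$, the same proof shows that if $q_v\le d$, then some axes force the diagonal block $M_{vv}$ to be singular. Acyclic graphs and positive definite follower blocks need non-singular diagonal blocks, so they need $(d+1)N$ links. The savings in Section IV-B come from giving up this property.

**Theorem IV.4.** *Let $d=2$ and $|E|\le2N$. Then $(G,\tilde p)$ fails to be omnidirectional for all generic $\tilde p$ in some nonempty open set. If $N$ is odd, it fails for every generic $\tilde p$.*

*Proof.* See Appendix C. ∎

**Theorem IV.5.** *Every generic omnidirectional formation in $\mathbb R^d$ satisfies*

$$|E|>\Bigl(3-\frac5{d+2}\Bigr)N\qquad\text{and}\qquad|E|\ge\Bigl(4-\frac{52}{d^{1/3}}\Bigr)N.$$

*Proof.* See Appendix D. ∎

The five theorems combine as follows.

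**Corollary IV.1.** *For every $N\geq 1$,*

$$\mu_2(N)=2N+1,\qquad 2N+1\le\mu_3(N)\le2N+48,\qquad \mu_d(N)>\tfrac{13}{6}N\quad(d\ge4).$$

*Moreover, for every $d$,*

$$4-\frac{52}{d^{1/3}}\ \le\ \liminf_{N\to\infty}\frac{\mu_d(N)}N\ \le\ \limsup_{N\to\infty}\frac{\mu_d(N)}N\ \le\ 4.$$

## V. Formation Maneuver Control

For stationary leaders at a target in $\Pi(R)$, the bound (2) gives global exponential convergence under (1). We now let the axes move. The weights $M(R)$ need not be continuous in $R$, so we update them at sampling times.

**Theorem V.1.** *Suppose that (2) holds, and choose $T>0$ with $Ke^{-\lambda T}\le1/2$. Let $p^*(t)\in\Pi(R(t))$ be continuously differentiable with $\|\dot p^*\|\le\nu$, and let the leaders follow $p_l^*$. On $[jT,(j+1)T)$, apply (1) with $M(R(jT))$. Then the error $\delta=p_f-p_f^*$ satisfies*

$$\|\delta(t)\|\le K2^{-\lfloor t/T\rfloor}\|\delta(0)\|+(2K+1)\beta\nu,\qquad\beta=\frac{K(KT+1)}{\lambda}.$$

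*Proof.* On the $j$th interval we have $Mp^*(jT)=0$, so

$$\dot\delta=-M_{ff}\delta-M\bigl(p^*(t)-p^*(jT)\bigr)-\dot p_f^*.$$

The forcing term has norm at most $(KT+1)\nu$. Hence

$$\|\delta(t)\|\le Ke^{-\lambda(t-jT)}\|\delta(jT)\|+\beta\nu.$$

Induction gives $\|\delta(jT)\|\le2^{-j}\|\delta(0)\|+2\beta\nu$, and the claim follows. ∎

**Remark V.1.** The real-valued yaw of [1] is one more scalar channel, with $x$ equal to the vector of nominal yaws. For generic nominal yaws, the planar graph therefore also supports attitude scaling and translation without further links.

## VI. Two Examples

**Steering a blind follower.** Take the planar graph with $N=2$, and an axis along which $(x_{-2},x_{-1},x_0,x_1,x_2)=(0,1,3,1,2)$. The two neighbors of follower 2 have equal $x$, so follower 2 is blind. Let $y_k$ be the actual coordinates along this axis, and apply

$$\dot y_1=(y_2-y_1)+(y_{-2}-y_1),\qquad\dot y_2=(y_{-1}-y_2)-(y_1-y_2).$$

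Then $L_{ff}=\begin{bmatrix}2&-1\\1&0\end{bmatrix}$, which has the double eigenvalue 1. Follower 1 sees the error of follower 2 and moves off its own target. Follower 2 reacts to this displacement, and both errors decay.

**The role of parity.** Take leaders $A=(0,0)$, $B=(1,3)$ and $C=(-1,3)$. Place followers $1,\dots,4$ at $(2,0)$, $(0,2)$, $(4,0)$ and $(0,4)$. Let them sense $\{2,A\}$, $\{3,B\}$, $\{4,A\}$ and $\{1,C\}$, respectively. For a unit vector $z=(a,b)$, the rows (4) give

$$\det L_{ff}=72\,b^2(a-b)^2+8\,a^2(a+b)^2>0.$$

This formation and all nearby ones are omnidirectional with $2N$ links. Thus the last assertion of Theorem IV.4 needs its parity hypothesis.

## VII. Discussions for Practical Scenarios

The followers must be told the current axes, as proposed in [1], but not the scale factors or the translation. The weights are designed centrally. The constants $K$ and $\lambda$ are uniform in the axes but depend on the formation, and we do not bound them in terms of $N$.

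In the planar and spatial graphs, a follower has at most 3 and 10 neighbors, respectively. Theorem IV.3 bounds only the average number of neighbors. Sensing range and collisions are not modeled.

## VIII. Conclusion

For generic formations, non-uniform scaling along all axes costs exactly one link more than two per follower in the plane, and at most 48 links more in space. From dimension four on, the extra cost is linear in $N$. The asymptotic cost per follower nevertheless never exceeds four, and it tends to four as the dimension grows. The exact additive constant in space and the exact cost per follower for each $d\ge4$ remain open.

## IX. Appendix

### A. Proof of Theorem IV.1

We verify the hypothesis of Lemma IV.3. For $N=1$ the hub pins itself, so let $N\ge2$. At most one agent is tied, so no follower is flat.

If $x_{b-1}\ne x_{b-3}$ for all $b=1,\dots,N$, then the hub can pin itself and no follower is blind. Every set is then solvable.

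Otherwise $x_{b-1}=x_{b-3}$ for some $b$. Then $b-1$ is the only tied agent, and no other two coordinates of $x$ are equal.

*Case $b=1$.* No regular follower is blind. List the followers as $2,\dots,N,1$. The proper initial segments give non-singular triangular matrices.

The solutions of rows $2,\dots,N$ that vanish on the leaders are the multiples of one vector $w$ with $w_1=1$. The vector

$$y=w-\frac{x-x_0\mathbf 1}{x_1-x_0}$$

satisfies the same rows, with $y_0=y_1=0$ and $y_{-1}\ne0$. For each $k\ge2$, the entries of $y$ before $k$ lie in $\mathbb F_k$. Lemma IV.2 gives $y_2\ne0$, and then $y_3,\dots,y_N\ne0$ in turn.

Give the hub the row (4) on the agents $1,0,N$. Its value at $w$ equals its value at $y$, namely $(x_1-x_0)y_N\ne0$. So $V_f$ is solvable.

*Case $b\ge2$.* Now $x_0\ne x_{-2}$, so the hub can pin itself or $N$. Since $b$ is the only blind follower, it suffices to show that $V_f$ is solvable. Let the hub pin $N$, and let $y$ vanish on the leaders and satisfy all rows.

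Row $b$ gives $y_{b-1}=y_{b-3}$. Hence $y$ agrees with an affine function of $x$ on $\{b-3,b-2,b-1\}$. For $k=b-1,\dots,2$, row $k$ determines $y_{k-3}$ from $y_k$ and $y_{k-1}$, because $x_k\ne x_{k-1}$. So $y$ agrees with the same affine function on $\{-1,\dots,b-1\}$. This function vanishes at the distinct points $x_{-1}$ and $x_0$. Therefore $y_k=0$ for all $k<b$.

If $y_b\ne0$, rescale so that $y_b=1$. Lemma IV.2, applied successively to $b+1,\dots,N$, gives $y_N\ne0$. This contradicts the hub row. Hence $y_b=0$, and the later rows give $y=0$. ∎

### B. Proof of Theorem IV.2

For $N<12$, every follower pins itself. Let $N\ge12$, and fix $z$ and nonzero regular rows. At most two agents are tied.

The maps (5) are injective. Wherever both sides are defined, they satisfy

$$\pi\pi k\ne\sigma k,\qquad\pi\sigma k\ne\sigma\pi k,\tag{7}$$

because $a\ne a+1$ and $-a-1\ne-a+1$ in $\mathbb Z_3$.

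Call a regular follower $k$ *cut* if the coefficient of $y_{\sigma k}$ in its row is zero. If $k$ is cut, then $x_k=x_{\pi k}$ and $k$ is tied. If $k$ is blind, then $x_{\pi k}=x_{\sigma k}$ and $\pi k$ is tied. No follower is both, because a nonzero row has at least two nonzero coefficients.

**Step 1: At most two of the pairs $\{k,\pi k\}$ and $\{\pi k,\sigma k\}$ have equal $x$.**

Here $k$ ranges over the regular followers. The $\mathbb Z_3$-labels sum to 0 in a pair of the first type and to 1 in a pair of the second type. Within each type, the pair determines $k$. So all these pairs are distinct.

Each pair joins consecutive layers, so the pairs form a bipartite graph. Any three of them therefore form a forest. Equality on three pairs would then give three tied agents, which is impossible.

In particular, at most two followers are blind or cut. If two are, then no follower is flat, since a flat follower uses both of its own pairs.

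**Step 2: The regular rows are linearly independent.**

Suppose that a nontrivial combination of them vanishes. Let $g$ and $k$ be the first and last rows in its support. Within the support, column $\sigma g$ can occur only in row $g$, and column $k$ only in row $k$. So $g$ is cut and $k$ is blind. By Step 1, no other follower is cut or blind, and none is flat.

The regular rows before $k$ therefore express each follower value $y_v$, $v<k$, as a linear form $\ell_v$ in the six hub values. For regular $v<k$,

$$\ell_v=\alpha_v\ell_{\sigma v}+(1-\alpha_v)\ell_{\pi v},\qquad\alpha_v=\frac{x_v-x_{\pi v}}{x_{\sigma v}-x_{\pi v}},\tag{8}$$

and $\alpha_v=0$ only for $v=g$.

Consider the six forms of two consecutive layers preceding the layer of $k$. They have rank 6 for layers 0 and 1. By (8), advancing one layer preserves their span, except on reaching the layer of $g$, where the rank drops by one.

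Put $u=\pi k$ and $w=\sigma k$, and let $m$ be the layer of $k$. Row $k$ is a nonzero multiple of $y_u-y_w$ and is a combination of earlier rows. Hence $\ell_u=\ell_w$.

If $m=2$, then $u$ and $w$ are distinct hubs, so this is impossible. If $m=3$, then $\ell_u$ involves only the hubs $\pi u$ and $\sigma u$. By (7), $w$ is a different hub, so it is again impossible.

Let $m\ge4$. Expanding $\ell_w$, $\ell_u$ and $\ell_{\pi u}$ by (8) gives

$$\alpha_w\ell_{\sigma w}+(1-\alpha_w)\ell_{\pi w}\in\operatorname{span}\{\ell_{\sigma u},\ \ell_{\sigma\pi u},\ \ell_{\pi\pi u}\}.$$

By (7) and injectivity, $\sigma w$ and $\pi w$ differ from the three agents on the right. We thus have a nontrivial relation among the six forms of layers $m-4$ and $m-3$. Consequently $g$ lies in a layer at most $m-3$, these forms have rank 5, and the relation is unique up to scale.

The six forms have coefficients in $\mathbb F_w$, so the relation is proportional to one over $\mathbb F_w$. Two of its coefficients are $\alpha_w$ and $1-\alpha_w$. It follows that $\alpha_w\in\mathbb F_w$, and then $x_w\in\mathbb F_w$ by (8). Now $g$, $w$ and $u$ are tied and lie in three different layers. This contradicts Lemma IV.1.

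**Step 3: A solution of the regular rows that vanishes at the hubs and terminals vanishes at all followers.**

Suppose otherwise. Let $b$ and $v$ be the first and last followers at which the solution $y$ is nonzero. Row $b$ shows that $b$ is blind.

Since $v$ is regular and not a terminal, there are regular followers $u$ and $g$ with $\pi u=v=\sigma g$ and $v<u<g$. Both $g$ and $\pi g$ come after $v$, so $y_g=y_{\pi g}=0$. Row $g$ then shows that $g$ is cut.

The tied agents are therefore exactly $\pi b$ and $g$. By Step 1, $b$ is the only blind follower and no follower is flat. Rescale so that $y_b=1$. The rows (4) then place every follower entry of $y$ before $u$ in $\mathbb F_u$. Since $u$ is neither tied nor blind, Lemma IV.2 gives $y_u\ne0$. This contradicts the choice of $v$.

**Step 4: The set $V_f$ is solvable.**

The regular rows involve only follower columns. By Step 2, their solution space $W\subseteq\mathbb R^{V_f}$ has dimension 6. By Step 3, the twelve hub and terminal coordinates span the dual of $W$. Choose six of them that form a basis.

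Each chosen hub pins itself, and the remaining hubs pin the chosen terminals, one each. Then $L_{ff}$ is non-singular.

**Step 5: If $b<b'$ are both blind, then $V_f\setminus\{b'\}$ is solvable.**

Here no follower is cut or flat, and the tied agents are $\pi b$ and $\pi b'$. Replace row $b'$ by the form $y_{b'}$. It suffices to prove Steps 2 and 3 for the modified rows. Step 4 then gives a non-singular matrix, and expansion along row $b'$ gives the claim.

In a linear dependence, the last row must have zero diagonal coefficient, so it is row $b$. The dependence then involves only unmodified rows, contrary to Step 2.

For Step 3, suppose that $y$ is a nonzero solution vanishing at the hubs and terminals. Its first nonzero entry is at $b$, and we rescale it to 1. Define $v,u,g$ as before. Since no follower is cut, we must have $g=b'$. Then $b<u<b'$, so $u$ is not blind and $u\ne\pi b$. Also $u\ne\pi b'$, since $\pi u=\sigma b'\ne\pi\pi b'$ by (7). Thus $u$ is untied. The follower entries before $u$ again lie in $\mathbb F_u$, so Lemma IV.2 gives $y_u\ne0$, a contradiction.

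With the blind followers listed last and in increasing order, every initial segment is now solvable. Lemma IV.3 completes the proof. ∎

### C. Proof of Theorem IV.4

If some $q_k<2$, then every generic configuration fails. So assume that all $q_k=2$. Let $F(x)$ be the determinant of the follower columns of the rows (4). It is homogeneous of degree $N$.

Let $\tilde p$ be generic, so that no follower is flat along any axis. Suppose that $F(x)=0$ along an axis $z$. Then some nonzero $y$ vanishes on the leaders and is affine in $x$ on every $\bar{\mathcal N}_k$. By (∗), every admissible $M_{ff}$ is singular. It therefore suffices to find such an axis.

If $N$ is odd, then $F(-x)=-F(x)$. So $F$ vanishes somewhere as $z$ turns to $-z$.

Now let $N$ be arbitrary. We may assume $F\not\equiv0$, which implies that some leader is sensed. By (6), we may also assume that every follower is sensed. Let $o_v$ be the number of followers that sense $v$. These numbers sum to $2N$, and at least $N+1$ of them are positive. Hence $o_v=1$ for some agent $v$.

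Replace every $x_i$ by $-1/x_i$. The entry in row $k$ and column $i$ is multiplied by $x_i/\prod_{j\in\bar{\mathcal N}_k}x_j$. Therefore

$$F(x)=F(-1/x)\prod_{i\in V}x_i^{o_i}.$$

The exponents of $x_v$ in the polynomial $F$ are thus symmetric under $a\mapsto1-a$. So $F$ has degree exactly one in $x_v$, and it takes both signs.

Consider the configurations whose first coordinates make $F$ positive and whose second coordinates make $F$ negative. They form a nonempty open set. For each of them, $F$ vanishes along some axis between the two coordinate directions. ∎

### D. Proof of Theorem IV.5

*First bound.* The term $k=v$ in (6) is at least 1. Hence (6) remains true after truncation:

$$\min(q_v-1,d)+\sum_{k:\ v\in\mathcal N_k}\min(q_k-1,d-1)\ge d.$$

Some leader is sensed, since otherwise translations of the followers would lie in the kernel of $M_{ff}$. Summing over the followers $v$ therefore gives the strict inequality

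$$dN<\sum_{k\in V_f}f(q_k),\qquad f(q)=\min(q-1,d)+q\min(q-1,d-1).$$

We claim that $f(q)\le3+(d+2)(q-2)$ for all $q\ge2$. For $q\le d$, this follows from $f(q)=3+(q+2)(q-2)$. For $q\ge d+1$, it is equivalent to $3d+1\le3q$. Hence

$$dN<3N+(d+2)(|E|-2N),$$

which is the first bound.

*Second bound.* Put $Q=d^{1/3}$. We may assume $Q>4$ and $|E|\le4N$. Call a follower $k$ *heavy* if $q_k>Q$, and *light* otherwise. The number $h$ of heavy followers is at most $4N/Q$.

For a follower $v$, let $c_v$ be the sum of $q_k-1$ over the light $k$ with $v\in\bar{\mathcal N}_k$. Then

$$\sum_vc_v\le\sum_{k\text{ light}}q_k^2\le4QN.$$

Call $v$ *cheap* if $c_v\le Q^2$. At most $4N/Q$ followers are not cheap.

Since $Q^2<d/4$, inequality (6) places each cheap follower in $\bar{\mathcal N}_k$ for at least one heavy $k$. If there is exactly one such $k$, call the follower *private* to $k$. In that case (6) gives $q_k>3d/4$. So at most $16N/(3d)$ heavy followers have private followers.

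Let $v\ne v'$ be private to the same $k$. Then $v,v'\in\bar{\mathcal N}_j$ for some light $j$. Otherwise Lemma IV.4 would apply with $U=\{v,v'\}$ and with $J$ the set of light followers. We would have $\eta=1$ and $c=c_v+c_{v'}<d/2$, giving the contradiction $d\ge2(d-c)>d$.

Because $q_j\le2(q_j-1)$, at most $2c_v$ other agents share a light neighborhood with $v$. So each $k$ has at most $2Q^2+1\le3Q^2$ private followers. The total number of private followers is therefore at most $16N/Q$.

It follows that at least $N-20N/Q$ followers lie in two or more heavy neighborhoods. Hence

$$\sum_{k\text{ heavy}}(q_k+1)\ge2N-\frac{40N}Q.$$

Each light follower has at least two neighbors, so

$$|E|\ge2(N-h)+2N-\frac{40N}Q-h\ge4N-\frac{52N}Q.\qquad∎$$
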